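\documentclass[twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\allowdisplaybreaks
\newcommand{\eqdef}{\triangleq}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Nat}[1]{\mathbb{N}_{#1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\Rs}{\mathsf{R}^{\star}}
\newcommand{\Rl}{\mathsf{R}^{\mathsf{lin}}}
\newcommand{\Ci}{\mathsf{C}_{\infty}}

\begin{document}

\title{Local Reconstruction Codes With Failed Nodes: Asymptotic PIR Capacity and Repair Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) from noncolluding nodes that use a distance-optimal $(r,\delta)$ local reconstruction code, after a known set of nodes has failed. If the failures within each local group are locally repairable and between $1$ and $r$ global parities survive, we determine the largest asymptotic PIR capacity of any such code. A single Pyramid code attains it for all these patterns, by running bandwidth-optimal repair inside the protocol. For almost all codes over suitable large extension fields, the same formula gives the capacity, to any prescribed accuracy, for every pattern that leaves a global parity check unused. We also show that protocols linear over the storage field can lose a factor arbitrarily close to $\delta$, and that codes with the same information sets can have different asymptotic capacities.
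\end{abstract}

\section{Introduction}

In private information retrieval (PIR), a user downloads one of $f$ files from a set of storage nodes while hiding from each node which file it is \cite{Chor}. For large files the relevant figure of merit is the PIR rate, i.e., the file size divided by the download, and its supremum over all protocols is the PIR capacity. With noncolluding nodes, the capacity was found for replicated data in \cite{SunJafar} and for data stored with an $[n,k]$ maximum distance separable (MDS) code in \cite{BanawanUlukus}. The latter, the MDS-PIR capacity, tends to $1-k/n$ as $f\to\infty$, which is the rate of the protocol in \cite{Tajeddine}.

Distributed storage systems (DSSs) often use local reconstruction codes (LRCs), such as Pyramid codes \cite{Pyramid}, because they repair a node from few other nodes. Kumar, Lin, Rosnes, and Graell i Amat gave PIR protocols for arbitrary linear codes \cite{KumarLong} and showed that a class of distance-optimal LRCs reaches the MDS-PIR capacity \cite{KumarLRC}. In \cite{Lin}, the same authors proved a matching converse for the codes that meet their condition, and designed better protocols for the codes that do not, whose capacity was left open. All these protocols are linear over the storage field.

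Several works are related. PIR from LRCs with colluding nodes was studied in \cite{KumarLong,MartinezPenas}, and PIR from replicated data with unresponsive nodes in \cite{SunJafarRobust}. Protocols for product-matrix regenerating codes were given in \cite{Lavauzelle}. Patra and Kashyap \cite{Patra} showed that minimum storage regenerating codes have exactly the MDS-PIR capacity, so for MDS codes the repair bandwidth plays no role in PIR. Outside PIR, locality and low repair bandwidth were combined in \cite{Kamath,Holzbaur}.

The result of \cite{KumarLRC} assumes that all nodes are available, whereas LRCs are deployed because nodes fail. In this paper, we ask for the asymptotic PIR capacity of an LRC while a known set of nodes is down. For an MDS code there is nothing to ask, as the surviving code is again MDS. For an LRC, the answer depends on the repair bandwidth. A damaged group must be read through the global parities, and the healthy groups then have to cancel their own contribution to these parities, which is a repair problem.

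We give a rate $\Rs$, the value of a small linear program. For patterns that are locally repairable in every group and leave between $1$ and $r$ global parities, $r$ being the locality, no code and no protocol exceeds $\Rs$ asymptotically, and one Pyramid code attains it for all of them (Theorem~\ref{th:main}). For typical codes over suitable extension fields, $\Rs$ is the capacity, to any prescribed accuracy, for every pattern that leaves a global check unused (Theorem~\ref{th:generic}). The rate $\Rs$ can exceed that of every protocol linear over the storage field, including those of \cite{KumarLong,Lin}, by a factor approaching the local distance $\delta$ (Theorem~\ref{th:linear} and Example~\ref{ex:wide}). Finally, although the condition in \cite{KumarLong,KumarLRC} involves only information sets, these do not determine the asymptotic capacity in general (Theorem~\ref{th:matroid}).

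\section{Definitions and Preliminaries}

We write $\Nat{a}\eqdef\{1,\ldots,a\}$ and $x^+\eqdef\max(x,0)$. Codes are linear over a finite field $\F$, the storage field, and a \emph{symbol} is an element of $\F$. An information set of an $[n,k]$ code is a set of $k$ coordinates that determines the codeword.

The DSS holds $f$ independent files, each uniform on $\F^{\beta\times k}$. Every row (stripe) of every file is encoded by the same $[n,k]$ code, and node $i$ stores the $i$-th coordinates. The user knows which nodes have failed. It sends a query $Q_i$ to each surviving node $i$ and receives an answer $A_i$, a function of $Q_i$ and the node's content. The queries are independent of the files, the distribution of each $Q_i$ does not depend on the requested file, and the queries and answers determine that file. The rate is $\beta k/\mathsf D$, where $\mathsf D$ is the expected total answer length in symbols. Its supremum over all $\beta$ and all protocols is nonincreasing in $f$, and the limit $\Ci$ is the asymptotic PIR capacity. A protocol is \emph{$\F$-linear} if, for each query, the answer is an $\F$-linear function of the node's content.

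\subsection{Local Reconstruction Codes}

Let $k=Lr$, $\delta\geq2$, and $n=L(r+\delta-1)+a$. We use the normal form of distance-optimal $(r,\delta)$ information locality codes \cite{Kamath,KumarLRC}.

\begin{definition}
Let $\bm P_j\in\F^{(\delta-1)\times r}$ and $\bm M_j\in\F^{a\times r}$, $j\in\Nat{L}$. Encode a message $(\bm x_1,\ldots,\bm x_L)$, $\bm x_j\in\F^r$, into $L$ \emph{groups} $(\bm x_j,\bm P_j\bm x_j)$ and $a$ \emph{global parities} $\sum_j\bm M_j\bm x_j$. We call the resulting code $\set C$ an LRC if its minimum distance is $a+\delta$.
\end{definition}

By the distance condition, for each $j$ the words
\begin{equation}\label{eq:sub}
(\bm x_j,\ \bm P_j\bm x_j,\ \bm M_j\bm x_j)
\end{equation}
form an MDS code of dimension $r$. If the \emph{parent code} with words $(\bm x_1,\ldots,\bm x_L,\sum_j\bm P_j\bm x_j,\sum_j\bm M_j\bm x_j)$ is MDS, then $\set C$ is an LRC, called a Pyramid code. This is the class treated in \cite{KumarLRC}. If the parent is a Reed--Solomon (RS) code, we call $\set C$ an RS Pyramid code. An LRC is \emph{maximally recoverable} (MR) \cite{Gopalan} if every set of $k$ coordinates with at most $r$ in each group is an information set.\footnote{A Pyramid code need not be MR, although \cite[Lem.~1]{KumarLRC} as stated would imply this. Over $\GF(11)$, take $L=r=\delta=a=2$ and parity coefficients $(1,\alpha,\alpha^2)$ with $\alpha=1,4,2,3$. The parent is MDS, but all four parities of the message $(-1,1,3,-3)$ vanish. We do not use that lemma.}

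\subsection{Failure Patterns}

Suppose that $e_j$ nodes of group $j$ and $e_0$ global parities have failed, and let
\begin{equation*}
p_j\eqdef(\delta-1-e_j)^+,\quad \bar a\eqdef a-e_0-\sum_{j=1}^L(e_j-\delta+1)^+ .
\end{equation*}
Thus, $\bar a$ counts the global checks not used up by the failures. The pattern is \emph{local} if $e_j\leq\delta-1$ for all $j\in\Nat L$. Group $j$ is \emph{protected} if $p_j\geq1$. Let $\set J$ index the protected groups and let $u\eqdef L-|\set J|$. For $j\in\set J$, let $\set G_j$ be the set of the $n_j\eqdef r+p_j$ surviving nodes of group $j$. All other surviving nodes form the set $\set G_0$, of size $ur+\bar a$. The set $\set N$ of all surviving nodes has size $\bar n=k+\bar a+\sum_jp_j$.

\begin{definition}
An LRC and a failure pattern form an \emph{admissible pair} if $\bar a\geq1$ and either (A) the code is MR, or (B) the pattern is local and $\bar a\leq r$.
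\end{definition}

We partition $\set N$ into \emph{blocks}. Each $\set G_j$, $j\in\set J$, is a block. In case (A), $\set G_0$ is one block. In case (B), $\set G_0$ is split into the $u$ unprotected groups, of $r$ nodes each, and the $\bar a$ global parities. If both cases apply, we fix either one.

\begin{lemma}\label{lem:info}
For an admissible pair, let $\set E\subseteq\set N$ consist of $p_j$ nodes of each $\set G_j$, $j\in\set J$, and $\bar a$ further nodes, which in case (B) lie in a single block. Then $\set N\setminus\set E$ is an information set.
\end{lemma}
\begin{IEEEproof}
The set has $k$ nodes and at most $r$ in each group, which settles (A). In case (B), either it has $r$ nodes in every group, or it has $r$ nodes in all groups but one, $r-\bar a$ nodes in that group, and $\bar a$ global parities. After the other groups are decoded, these give $r$ coordinates of \eqref{eq:sub}.
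\end{IEEEproof}

Hence, the surviving code $\bar{\set C}\eqdef\set C|_{\set N}$ has dimension $k$. Its dual has a basis made of $p_j$ local checks on each $\set G_j$ and $\bar a$ further checks, which we call global. The contribution $\bm s_j\in\F^{\bar a}$ of the symbols in $\set G_j$ to the global checks is the \emph{share} of group $j$. For a local pattern, we may take $\bm s_j$ to be the surviving coordinates of $\bm M_j\bm x_j$.

In a \emph{repair scheme of bandwidth $b_j$}, each node of $\set G_j$ sends a function of its symbol, the total length is at most $b_j$ symbols, and the messages determine $\bm s_j$. Bandwidth $r$ is always possible. The cut-set value of regenerating codes \cite{Dimakis,Cadambe} for this task is
\begin{equation*}
b_j^\star\eqdef\min\Bigl\{r,\ \frac{\bar a\,n_j}{\bar a+p_j}\Bigr\},
\end{equation*}
which is less than $r$ exactly when $\bar a<r$.

\section{The PIR Capacity of Local Reconstruction Codes With Failed Nodes}
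\label{sec:main}

For $\bm b=(b_j)_{j\in\set J}$, define
\begin{equation}\label{eq:LP}
\Delta(\bm b)\eqdef\min\Bigl\{urz+\sum_{j\in\set J}\bigl[ry_j+b_j(z-y_j)^+\bigr]\Bigr\},
\end{equation}
where the minimum is over all real $z$ and $y_j$ with
\begin{equation}\label{eq:feas}
\bar az+\sum_{j\in\set J}p_jy_j=k,\qquad 0\leq y_j\leq r/p_j .
\end{equation}
Note that \eqref{eq:feas} implies $z\geq ur/\bar a$. Let
\begin{equation*}
\mathsf R(\bm b)\eqdef\frac{k}{k+\Delta(\bm b)},\quad \Rs\eqdef\mathsf R(\bm b^\star),\quad \Rl\eqdef\mathsf R(r,\ldots,r).
\end{equation*}
If $b_j\geq b_j^\star$ for all $j$, then every minimizer satisfies
\begin{equation}\label{eq:normal}
y_j\geq z\quad\text{or}\quad p_jy_j=r,\qquad\text{for each }j\in\set J.
\end{equation}
Otherwise, raise $y_j$ by a small amount and lower $z$ by $p_j/\bar a$ times that amount. The $j$-th term of \eqref{eq:LP} decreases, because $b_j(1+p_j/\bar a)>r$, and no other term increases.

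\begin{lemma}\label{lem:ach}
Consider an admissible pair with repair schemes of rational bandwidths $b_j\geq b_j^\star$. Then the rate $\mathsf R(\bm b)$ is achievable for every $f$. In particular, $\Rl$ is achievable by an $\F$-linear protocol.
\end{lemma}
\begin{IEEEproof}
We extend the file-independent protocols of \cite{Tajeddine,KumarLong}. Take a rational minimizer of \eqref{eq:LP}, and $\beta$ such that $\beta$, $\beta z$, and all $\beta y_j$ are multiples of $\bar a$. Subquery $t=1,2,\ldots$ is \emph{global} if $t\leq\beta z$, and group $j\in\set J$ is \emph{active} in it if $t\leq\beta y_j$. Each subquery retrieves $p_j$ symbols from every active group, and each global subquery retrieves $\bar a$ \emph{extra} symbols. The construction has three steps.

a) \textbf{Assign symbols to blocks.} First suppose that $\bar a\leq r$ or $z\geq1$. Each stripe takes $r$ symbols from every protected group and $ur$ from $\set G_0$ (in case (B), $r$ from every unprotected group). Then $\set G_j$, $j\in\set J$, must supply $\beta(r-p_jy_j)$ extra symbols and $\set G_0$ must supply $\beta ur$, in total $\beta\bar az$. List them block by block. If $\bar a\leq r$, cut the list into segments of length $\bar a$, one per global subquery. Each segment belongs to a single block. If $\bar a>r$, deal the list cyclically to the $\beta z$ global subqueries. As $z\geq1$, each gets at most $r$ extra symbols from any protected group. By \eqref{eq:normal}, a protected group that supplies extra symbols is active in all global subqueries.

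Now suppose that $\bar a>r$ and $z<1$. Take all extra symbols from $\set G_0$. List the $\beta k$ retrieved symbols block by block and deal them cyclically to the stripes. Each stripe gets $k$ symbols, at most $\lceil p_jy_j\rceil\leq r$ from $\set G_j$ and at most $\bar a$ from $\set G_0$.

b) \textbf{Assign symbols to nodes.} For each block, the stripes and the subqueries have been given the same total number of symbols, and none has been given more than the size of the block. Write the nodes of the block cyclically in a sequence of that total length. Cut it into consecutive segments once by stripes and once by subqueries. Every position now specifies a node, a stripe, and a subquery, and no node is repeated within a stripe or a subquery. The nodes of each stripe form an information set.

c) \textbf{Query and decode.} For each subquery, draw a fresh uniform $\bm v\in\F^{\beta f}$. If a node is assigned a stripe in this subquery, it receives $\bm v$ plus the unit vector of that stripe of the requested file. Otherwise, it receives $\bm v$. Each node computes the inner product with its content. The results form a codeword of $\bar{\set C}$ plus an error vector whose entries at the assigned nodes are the wanted symbols.

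The nodes of active groups return their results. If the subquery is not global, the local checks reveal the $p_j$ errors of each active group. If it is global, the nodes of $\set G_0$ also return their results, and each inactive protected group applies its repair scheme to its results, which contain no errors. The user then knows the whole syndrome, and Lemma~\ref{lem:info} shows that it determines the errors.

Every node sees independent uniform vectors, so the protocol is private. The download per stripe is at most
\begin{equation}\label{eq:cost}
|\set G_0|z+\sum_{j\in\set J}\bigl[n_jy_j+b_j(z-y_j)^+\bigr],
\end{equation}
which by \eqref{eq:feas} equals $k$ plus the objective in \eqref{eq:LP}.
\end{IEEEproof}

We now state our main results.

\begin{theorem}\label{th:main}
For an admissible pair with $\bar a\leq r$, every PIR protocol has rate at most $(1+\bar n/f)\Rs$, and hence $\Ci\leq\Rs$. Moreover, for all $L,r,\delta,a$ there is an RS Pyramid code, over a suitable field, with $\Ci=\Rs$ for every local pattern with $1\leq\bar a\leq r$.
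\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof1}.
\end{IEEEproof}

For typical codes, the formula extends to nonlocal patterns and to $\bar a>r$.

\begin{theorem}\label{th:generic}
Fix $L,r,\delta,a$, a characteristic, and $\eta>0$. There is an $m$ with the following property. If all $\bm P_j$ and $\bm M_j$ are drawn independently and uniformly over $\F=\GF(q^m)$, then with probability $1-O(1/q)$ the code is an MR Pyramid code and
\begin{equation*}
(1-\eta)\Rs\leq\Ci\leq\Rs
\end{equation*}
for every pattern with $\bar a\geq1$, with $\Ci=\Rs$ when $\bar a\geq r$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof2}.
\end{IEEEproof}

The repair schemes behind these theorems are linear only over a subfield of $\F$. The next two theorems, proved in Section~\ref{sec:proof3}, show that both this feature and the choice of the code coefficients matter.

\begin{theorem}\label{th:linear}
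For every RS Pyramid code and every local pattern with $1\leq\bar a\leq r$, the asymptotic capacity of $\F$-linear protocols is $\Rl$.
\end{theorem}

\begin{theorem}\label{th:matroid}
For every odd prime power $q$, there are two $[10,6]$ RS Pyramid codes over $\GF(q^2)$ with the same information sets such that, after the same two nodes fail, one has $\Ci=6/29$ and the other has $\Ci\leq9/44<6/29$.
\end{theorem}

We can also tell exactly when the failures cost no more than they would for an MDS code.

\begin{corollary}\label{cor}
For every pattern with $\bar a\geq1$ we have $\Rs\leq1-k/\bar n$, with equality if and only if $\bar n-k\geq L\max_jp_j$. In that case, $\Rl=\Rs$.
\end{corollary}
\begin{IEEEproof}
Take a minimizer for $\bm b^\star$ and put $y_j=z$ for $j\notin\set J$. By \eqref{eq:feas}, $\bar az=\sum_{j=1}^L(r-p_jy_j)$. Together with \eqref{eq:normal}, this shows that all $y_j$ are positive and that $w_j\eqdef r/y_j-p_j\geq0$ satisfy $\sum_jw_j\leq\bar a$. By the Cauchy--Schwarz inequality,
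\begin{equation*}
\Delta(\bm b^\star)\geq r\sum_{j=1}^Ly_j=\sum_{j=1}^L\frac{r^2}{p_j+w_j}\geq\frac{k^2}{\bar n-k},
\end{equation*}
which is the bound. Equality forces $p_j+w_j=(\bar n-k)/L$ for all $j$, and hence the condition. Conversely, under the condition, $z=y_j=k/(\bar n-k)$ is feasible and has objective $k^2/(\bar n-k)$ for every $\bm b$.
\end{IEEEproof}

The condition holds whenever at most $a$ nodes have failed. If some group is intact, it is violated by any $a+1$ failures.

\begin{example}\label{ex:wide}
Let $u<L$ groups lose $\delta-1$ nodes each, let the other groups be intact, and suppose that $1\leq\bar a\leq r$ and $\bar a<u(\delta-1)$. Then \eqref{eq:normal} forces $y_j=r/(\delta-1)$ and $z=ur/\bar a$, so
\begin{align*}
\frac1{\Rl}&=1+\frac{ur}{\bar a},\\
\frac1{\Rs}&=\frac uL\Bigl(1+\frac{ur}{\bar a}\Bigr)+\Bigl(1-\frac uL\Bigr)\frac{(u+1)(r+\delta-1)}{\bar a+\delta-1}.
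\end{align*}
Thus, a fixed number of failures costs a constant factor however large $L$ is, while for an MDS code the loss vanishes. For $\bar a=1$ and $L\to\infty$, the ratio $\Rs/\Rl$ tends to $\delta(ur+1)/((u+1)(r+\delta-1))$, which approaches $\delta$ for large $u$ and $r$. The ratio never exceeds $\delta$, since $r\leq\delta b_j^\star$.
\end{example}

\begin{example}\label{ex:small}
Take $L=3$, $r=\delta=2$, $a=1$, and an $[8,6]$ RS parent over $\GF(q^2)$, $q\geq3$. Let one node fail in each of groups $1$ and $2$. Then $z=4$, $y_3=2$, $\Rl=1/5$, and $\Rs=6/29$. Up to scaling, group $3$ stores $x_1$, $x_2$, $x_1+x_2$ and has share $s=x_1+\xi x_2$. Here, $\xi$ is a cross-ratio of four evaluation points and can be given any value other than $0$ and $1$. If $\xi\notin\GF(q)$, we use trace repair \cite{GuruswamiWootters}. With $\Tr$ the trace to $\GF(q)$, the three nodes send
\begin{equation*}
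\Tr\bigl((\xi^{-1}-1)x_1\bigr),\quad \Tr\bigl((\xi-1)x_2\bigr),\quad \Tr(x_1+x_2).
\end{equation*}
Adding the last message to each of the others gives $\Tr(\xi^{-1}s)$ and $\Tr(s)$, and hence $s$. With $\beta=1$, two subqueries cost $8$ symbols each and two cost $5+3/2$ each, for a total of $29$.
\end{example}

\section{Proof of Theorem~\ref{th:main}}
\label{sec:proof1}

\subsection{Converse}

Consider any protocol for an admissible pair. All entropies are conditioned on the queries and measured in units of $\beta$ symbols. Let $d_i\eqdef\HH(A_i)$ and $d(\set S)\eqdef\sum_{i\in\set S}d_i$, so that the rate is at most $k/d(\set N)$.

By privacy, the joint distribution of $Q_i$, $A_i$, and the files does not depend on the request. As the files are independent, their $f$ mutual informations with $A_i$ sum to at most $d_i$. Hence, there is a file $X$ such that, when it is requested,
\begin{equation}\label{eq:eps}
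\sum_{i\in\set N}\II(X;A_i)\leq\epsilon\eqdef d(\set N)/f.
\end{equation}
Fix this request and let $\lambda(\set S)\eqdef\II(X;A_{\set S})$ and $h(\set S)\eqdef\HH(A_{\set S}|X)$. Then $\lambda(\set N)=k$ and
\begin{equation}\label{eq:basic}
\lambda(\set S)+h(\set S)\leq d(\set S),\quad \lambda(\set S\cup\set T)\leq\lambda(\set S)+d(\set T).
\end{equation}
If $\bar{\set C}|_{\set S}$ is a direct sum over a partition of $\set S$, the answers of the parts are independent, both with and without conditioning on $X$. Then $\lambda$ is additive over the parts.

The content of $\set G_j$ depends on $X$ through $r$ symbols per stripe, so $\lambda(\set G_j)\leq r$. Therefore,
\begin{equation*}
y_j\eqdef\frac{\lambda(\set G_j)}{p_j},\qquad z\eqdef\frac1{\bar a}\Bigl(k-\sum_{j\in\set J}\lambda(\set G_j)\Bigr)
\end{equation*}
satisfy \eqref{eq:feas}. We bound the download by \eqref{eq:cost} at this point.

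Let $\set T\subset\set G_j$ have size $p_j$. The other $r$ coordinates of $\set G_j$ are independent, so $p_jy_j\leq\epsilon+d(\set T)$ by \eqref{eq:eps} and \eqref{eq:basic}. Averaging over $\set T$ gives
\begin{equation}\label{eq:local}
d(\set G_j)\geq n_j(y_j-\epsilon).
\end{equation}

Next, let $\set T$ consist of $\bar a$ nodes from one block inside $\set G_0$. By Lemma~\ref{lem:info}, $\bar{\set C}|_{\set N\setminus\set T}$ has dimension $k$, so the local checks span its dual. It is thus the direct sum of the protected groups and of single coordinates, and $\lambda(\set N\setminus\set T)\leq k-\bar az+\epsilon$. It follows that $d(\set T)\geq\bar az-\epsilon$. Averaging within each block gives
\begin{equation}\label{eq:G0}
d(\set G_0)\geq|\set G_0|(z-\epsilon).
\end{equation}

So far we have not used $\bar a\leq r$. This assumption allows us to take $\set T\subseteq\set G_j$ of size $p_j+\bar a$. In the same way, $\bar{\set C}|_{\set N\setminus\set T}$ is the direct sum of the \emph{other} protected groups and of single coordinates. Hence,
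\begin{align}
\lambda(\set N\setminus\set T)&\leq k-\bar az-p_jy_j+\epsilon,\label{eq:leak}\\
d(\set T)&\geq\bar az+p_jy_j-\epsilon.\label{eq:cut}
\end{align}
Averaging \eqref{eq:cut} over $\set T$ gives
\begin{equation}\label{eq:helper}
d(\set G_j)\geq n_jy_j+b_j^\star(z-y_j)-n_j\epsilon.
\end{equation}
Add \eqref{eq:G0} and, for each $j$, the stronger of \eqref{eq:local} and \eqref{eq:helper}. Comparing with \eqref{eq:cost}, we get $d(\set N)\geq k+\Delta(\bm b^\star)-\bar n\epsilon$. By the definition of $\epsilon$, this says that $k/d(\set N)\leq(1+\bar n/f)\Rs$.

\subsection{Achievability}

We use the following theorem of Tamo, Ye, and Barg \cite{TYB}. For all $k<n'$ there is an $[n',k]$ RS code over a finite field in which, for all $e\geq1$ and $k\leq\ell\leq n'-e$, any $e$ symbols can be recovered from any $\ell$ other nodes, each of which sends $e/(\ell+e-k)$ of a symbol.

Take this code with $n'=k+\delta-1+a$ as the parent. (Pyramid codes with a regenerating parent already appear in \cite{Kamath}.) The word \eqref{eq:sub}, padded with $k-r$ zeros, is a parent codeword. For a local pattern, regard the $\bar a$ coordinates of $\bm s_j$ as erased, and use $\set G_j$ and the zero positions as the $\ell=k+p_j$ helpers. The messages of the zero positions are known in advance, so the bandwidth is $n_j\bar a/(\bar a+p_j)=b_j^\star$. Lemma~\ref{lem:ach} completes the proof.

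\section{Proof of Theorem~\ref{th:generic}}
\label{sec:proof2}

Call a property \emph{generic} if it holds whenever a fixed nonzero polynomial in the entries of the $\bm P_j$ and $\bm M_j$ does not vanish. By the Schwartz--Zippel lemma, it then has probability $1-O(1/q)$. Being a Pyramid code and being MR are generic (for the latter, see \cite{Gopalan}). There are finitely many patterns, so we may treat one at a time, provided that $m$ is only required to be a multiple of some integer.

Choose $r$ nodes in each $\set G_j$, $j\in\set J$, and $ur$ nodes in $\set G_0$, and put the generator matrix of $\bar{\set C}$ in systematic form on them. Every other column of $\set G_j$ has $r$ free entries, and every other column of $\set G_0$ has $k$.

\begin{lemma}\label{lem:indep}
The free entries are algebraically independent rational functions, over the prime field, of the entries of the $\bm P_j$ and $\bm M_j$.
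\end{lemma}
\begin{IEEEproof}
It suffices to show that general values of the free entries, over the algebraic closure, come from some $\bm P_j,\bm M_j$. For $j\in\set J$, let $V_j$ be the span of the columns of $\set G_j$. Modulo these spaces, any $ur$ columns of $\set G_0$ are independent. Each unprotected group has at most $r$ surviving columns, so we can enlarge their span to an $r$-dimensional space $V_j$ in such a way that $V_1,\ldots,V_L$ are independent. Choose the failed columns of group $j$ in general position in $V_j$, and the failed global columns arbitrarily. In systematic form, this is a code of the required shape that punctures to the given one.
\end{IEEEproof}

\subsection{The Case $\bar a\leq r$}

The upper bound is Theorem~\ref{th:main}. For $\bar a=r$ we have $\Rs=\Rl$, which is achievable. For $\bar a<r$, we may assume that $\eta$ is rational. By Lemma~\ref{lem:ach}, it suffices to find repair schemes of bandwidth $(1+\eta)b_j^\star$. We adapt the asymptotic interference alignment of \cite{Cadambe}.

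Let $N=\bar a+p_j$. Name the symbols of $\set G_j$ as $c_1,\ldots,c_N$ and $c'_1,\ldots,c'_{r-\bar a}$, and write $\bm s_j=(s_1,\ldots,s_{\bar a})$. By Lemma~\ref{lem:indep}, these symbols together form a code of dimension $r$ whose systematic generator matrix has algebraically independent entries. A change of information set is birational, so
\begin{equation*}
c_i=\sum_{l=1}^{\bar a}\mu_{il}s_l+\sum_{t=1}^{r-\bar a}\nu_{it}c'_t,\qquad i\in\Nat N,
\end{equation*}
with algebraically independent $\mu_{il}$ and $\nu_{it}$. There are $\Gamma=N(r-\bar a)$ coefficients $\nu_{it}$. Choose an integer $\tau$ with $(1+1/\tau)^\Gamma\leq1+\eta$, let $N\tau^\Gamma$ divide $m$, and put $\rho=m\bar a/N$. Draw $\rho/\tau^\Gamma$ uniform elements $\omega_e\in\F$. Let $\set W$ be the list of the $\rho$ products of one $\omega_e$ and a monomial in the $\nu_{it}$ with all exponents less than $\tau$. Define $\set W'$ likewise, with exponents at most $\tau$.

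With $\Tr$ the trace to $\GF(q)$, the nodes send $\Tr(wc_i)$, $w\in\set W$, and $\Tr(wc'_t)$, $w\in\set W'$. The bandwidth is at most $(1+\eta)n_j\rho/m=(1+\eta)b_j^\star$. Since $\nu_{it}\set W\subseteq\set W'$, the user can cancel the $c'_t$ and obtains
\begin{equation*}
\sum_{\sigma=0}^{m-1}\sum_{l=1}^{\bar a}(w\mu_{il})^{q^\sigma}s_l^{q^\sigma},\qquad w\in\set W,\ i\in\Nat N.
\end{equation*}
These are $N\rho=m\bar a$ linear forms in the $m\bar a$ conjugates $s_l^{q^\sigma}$. It remains to show that their determinant is nonzero with probability $1-O(1/q)$.

Regard all conjugates of the $\mu_{il}$, $\nu_{it}$, and $\omega_e$ as independent variables. Set the $\sigma$-th conjugate of $\mu_{il}$ to $1$ if $i\equiv\sigma+l\pmod N$, and to $0$ otherwise. The matrix then splits into $N$ blocks of order $\rho$. Each block evaluates $\rho$ distinct monomials at $\rho$ independent points, and so is nonsingular. Thus, the determinant is a nonzero polynomial.

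By Lemma~\ref{lem:indep}, it is also a nonzero rational function of the conjugates of the $\omega_e$ and of the entries of the $\bm P_j,\bm M_j$, with degrees independent of $q$. The conjugates of an element of $\F$ are an invertible linear transform of its coordinates over $\GF(q)$. The Schwartz--Zippel lemma in these coordinates, applied to the numerator and the denominators, proves the claim.

\subsection{The Case $\bar a>r$}

Here, $\Rs=\Rl$ is achievable by Lemma~\ref{lem:ach}, and we need a converse. We keep the notation of Section~\ref{sec:proof1}, where \eqref{eq:local} and \eqref{eq:G0} were proved for all admissible pairs.

The \emph{units} are the sets $\set G_j$, $j\in\set J$, and the single nodes of $\set G_0$. For a unit $\set A$, let $V_{\set A}\subseteq\F^k$ be the span of its columns in the generator matrix. Let $\emptyset\neq\set I\subseteq\set J$, put $\gamma=\lceil|\set I|r/\bar a\rceil$, and let $\set T\subset\set G_0$ have size $\gamma\bar a-|\set I|r<\bar a$. Call the groups in $\set I$ and the nodes in $\set T$ \emph{light}. Let $w_{\set A}=\gamma-1$ for light units and $w_{\set A}=\gamma$ for the others.

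\begin{lemma}\label{lem:balance}
Generically, every subspace $U\subseteq\F^k$ satisfies
\begin{equation}\label{eq:balance}
\sum_{\set A}w_{\set A}\dim(V_{\set A}\cap U)\leq\gamma\dim U.
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $\gamma=1$, the spaces of the nonlight units are independent by the MR property, and \eqref{eq:balance} follows. Let $\gamma\geq2$ and work over the algebraic closure. The tuples $(V_{\set A})$ of the given dimensions that violate \eqref{eq:balance} for some $U$ form a closed set, as Grassmannians are complete. This set is invariant under changes of basis, and a general tuple can be put in our systematic form. By Lemma~\ref{lem:indep}, it suffices to exhibit one tuple outside it.

Write the $k$-dimensional space as the direct sum of the spaces of the nonlight units, of total dimension $k+\bar a-\gamma\bar a$, and $\bar a$ spaces of dimension $\gamma-1$. In each of the latter, pick $\gamma$ vectors any $\gamma-1$ of which are independent. List these $\gamma\bar a$ vectors so as to cycle through the $\bar a$ spaces, and give $r$ consecutive ones to each light group and one to each light node. As $r<\bar a$, the vectors of a group lie in different summands.

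Inequality \eqref{eq:balance} clearly holds for $U$ inside one summand. For general $U$, order the summands, intersect $U$ with the sum of the first $t$, and project to the $t$-th to get $U_t$. Then $\dim U=\sum_t\dim U_t$. Since each $V_{\set A}$ splits along the summands, $\dim(V_{\set A}\cap U)\leq\sum_t\dim(V_{\set A}\cap U_t)$, and \eqref{eq:balance} follows.
\end{IEEEproof}

The next lemma follows the critical subspace argument for Brascamp--Lieb inequalities \cite{BCCT}.

\begin{lemma}\label{lem:BL}
If \eqref{eq:balance} holds for all $U$, then $\sum_{\set A}w_{\set A}h(\set A)\leq\gamma h(\set N)$.
\end{lemma}
\begin{IEEEproof}
Let $Y_U$ collect the inner products of all stripes of all files with the vectors of $U$, and let $\phi(U)=\II(A_{\set N};Y_U|X)$. The function $\phi$ is nondecreasing, with $\phi(0)=0$, $\phi(\F^k)=h(\set N)$, and $\phi(V_{\set A})\geq h(\set A)$. It is supermodular, because $\HH(Y_U|X)$ is proportional to $\dim U$ and $\HH(Y_U|A_{\set N},X)$ is submodular.

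Starting from $U_0=0$ and ending at $\F^k$, choose $U_t\supsetneq U_{t-1}$ to maximize the slope
\begin{equation*}
\kappa_t=\frac{\phi(U_t)-\phi(U_{t-1})}{\dim U_t-\dim U_{t-1}}.
\end{equation*}
The slopes are nonnegative and nonincreasing, and we append a final slope $0$. For a subspace $V$, put $V^{(t)}=V\cap U_t$. Then
\begin{align*}
\phi(V^{(t)})-\phi(V^{(t-1)})&\leq\phi(V^{(t)}+U_{t-1})-\phi(U_{t-1})\\
&\leq\kappa_t\bigl(\dim V^{(t)}-\dim V^{(t-1)}\bigr).
\end{align*}
Summing gives $\phi(V)\leq\sum_t(\kappa_t-\kappa_{t+1})\dim(V\cap U_t)$, with equality for $V=\F^k$. Now apply \eqref{eq:balance} to each $U_t$.
\end{IEEEproof}

By subadditivity, $k+h(\set N)=\HH(A_{\set N})\leq\sum_{\set A}(\lambda(\set A)+h(\set A))$, while $\sum_{\set A}\lambda(\set A)\leq k-\bar az+\epsilon$. Lemma~\ref{lem:BL} therefore yields
\begin{equation*}
\sum_{j\in\set I}h(\set G_j)+d(\set T)\geq\gamma(\bar az-\epsilon)\geq(|\set I|r+|\set T|)(z-\epsilon).
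\end{equation*}
Generically, this holds for all $\set I$ and $\set T$ at once. Take $\set I=\{j\in\set J:y_j<z\}$, and let $\set T$ hold the nodes of $\set G_0$ with the smallest $d_i$. By \eqref{eq:G0}, $d(\set G_0\setminus\set T)\geq|\set G_0\setminus\set T|(z-\epsilon)$. With \eqref{eq:basic}, we obtain
\begin{equation*}
d(\set G_0)+\sum_{j\in\set I}d(\set G_j)\geq(|\set G_0|+|\set I|r)(z-\epsilon)+\sum_{j\in\set I}p_jy_j,
\end{equation*}
which for $\set I=\emptyset$ is just \eqref{eq:G0}. Adding \eqref{eq:local} for $j\in\set J\setminus\set I$ gives $d(\set N)\geq k+\Delta(r,\ldots,r)-\bar n\epsilon$. Hence, $\Ci\leq\Rs$, and Theorem~\ref{th:generic} is proved.

\section{Proofs of Theorems~\ref{th:linear} and \ref{th:matroid}}
\label{sec:proof3}

We keep the notation of Section~\ref{sec:proof1}, with $\bar a\leq r$. Fix $j\in\set J$, let $\set O=\set N\setminus\set G_j$, and let $S$ collect the shares of group $j$ in all stripes of all files. Given $X$ and $S$, the contents of $\set G_j$ and $\set O$ are independent, since only the global checks link them. Hence,
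\begin{align}
\II(A_{\set G_j};S|X)&\geq\II(A_{\set G_j};A_{\set O}|X)\nonumber\\
&=k-\lambda(\set G_j)-\lambda(\set O)+\II(A_{\set G_j};A_{\set O})\nonumber\\
&\geq\bar az-\epsilon,\label{eq:share}
\end{align}
where the last step applies \eqref{eq:leak} to $\set O\subseteq\set N\setminus\set T$.

\subsection{Proof of Theorem~\ref{th:linear}}

Achievability is in Lemma~\ref{lem:ach}. For an RS parent, \eqref{eq:sub} is a shortened RS code. Stack the $v=\beta(f-1)$ stripes that are not requested. Up to nonzero constants, node $i\in\set G_j$ holds $\bm g(\alpha_i)$ and the shares are $\bm g(\zeta_1),\ldots,\bm g(\zeta_{\bar a})$, where $\bm g\in\F^v[t]$ is a uniform polynomial of degree less than $r$ and all the points are distinct.

Fix the queries and $X$. The answer of node $i$ is then an affine function of $\bm g(\alpha_i)$. Let $K_i$ be the kernel of its linear part. Let $E_e$ be the space of polynomials of degree less than $e$ with $\bm g(\alpha_i)\in K_i$ for all $i\in\set G_j$. The members of $E_r$ that vanish at all $\zeta_l$ form the space $\prod_l(t-\zeta_l)\cdot E_{r-\bar a}$. Thus, measured in symbols, the answers of $\set G_j$ have entropy $rv-\dim E_r$, and their mutual information with $S$ is
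\begin{equation*}
\bar av-\dim E_r+\dim E_{r-\bar a}.
\end{equation*}
The difference $\dim E_e-\dim E_{e-1}$ is the dimension of the space of coefficients of $t^{e-1}$ in $E_e$. It is nondecreasing in $e$, because $tE_e\subseteq E_{e+1}$. Therefore, $\dim E_{r-\bar a}\leq(1-\bar a/r)\dim E_r$, and the mutual information is at most $\bar a/r$ times the entropy.

Averaging and using \eqref{eq:share}, we get $h(\set G_j)\geq r(z-\epsilon)$. By \eqref{eq:basic}, inequality \eqref{eq:helper} then holds with $r$ in place of $b_j^\star$. The rest of the converse in Section~\ref{sec:proof1} bounds the rate by $(1+\bar n/f)\Rl$.

\subsection{Proof of Theorem~\ref{th:matroid}}

Take the codes of Example~\ref{ex:small} with $\xi\notin\GF(q)$ and with $\xi=-1$. As $a=1$, Lemma~\ref{lem:info} for the empty pattern shows that both are MR, so they have the same information sets. The first has $\Ci=6/29$ by the example and Theorem~\ref{th:main}.

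In the second, label the nodes of $\set G_3$ by $1,2,3$. They hold vectors $Y_1$, $Y_2$, $Y_1+Y_2$, and $S=Y_1-Y_2$. We have $z+y_3=6$ and $z\geq4$. From now on, we also condition on $X$. Let
\begin{equation*}
H_\pm=\HH(A_1,A_2|Y_1\pm Y_2),\qquad H_0=\HH(A_1)+\HH(A_2).
\end{equation*}
By \eqref{eq:cut} and \eqref{eq:eps}, $H_0\geq6-2\epsilon$. By \eqref{eq:share} and \eqref{eq:basic},
\begin{equation*}
H_-\leq h(\set G_3)-z+\epsilon\leq d(\set G_3)-6+\epsilon.
\end{equation*}
In odd characteristic, $Y_1+Y_2$ is independent of $S$, so
\begin{equation*}
H_+\geq\II(A_1,A_2,Y_1+Y_2;S)\geq\II(A_{\set G_3};S)\geq4-\epsilon.
\end{equation*}

The sum-difference inequality \cite[Thm.~1.10]{Tao} states that independent, finitely supported random variables $Z_1,Z_2$ in an abelian group satisfy
\begin{equation*}
\HH(Z_1+Z_2)\leq3\HH(Z_1-Z_2)-\HH(Z_1)-\HH(Z_2).
\end{equation*}
Apply it to $Y_1$ and $Y_2$ given $(A_1,A_2)$, under which they remain independent. Each of $Y_1$, $Y_2$, and $Y_1\pm Y_2$ has the same entropy, so
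\begin{align*}
\HH(Y_1\pm Y_2|A_1,A_2)&=\HH(Y_1)-H_0+H_\pm,\\
\HH(Y_1|A_1)+\HH(Y_2|A_2)&=2\HH(Y_1)-H_0 .
\end{align*}
The inequality becomes $H_++H_0\leq3H_-$, whence $d(\set G_3)\geq28/3-2\epsilon$. By \eqref{eq:G0}, $d(\set G_0)\geq20-5\epsilon$. Thus, $d(\set N)\geq88/3-7\epsilon$ and $\Ci\leq9/44$.

\section{Conclusion}

We determined the best asymptotic PIR capacity of distance-optimal LRCs with noncolluding nodes under local failure patterns with $1\leq\bar a\leq r$. The same formula describes typical codes over suitable large extension fields, to any prescribed accuracy, for all patterns with $\bar a\geq1$. Beyond the threshold of Corollary~\ref{cor}, locality lowers the PIR rate of these codes, and bandwidth-efficient repair can recover part of the loss. For $\bar a>r$ our converse covers generic codes only, and we have not determined the best code in that range or the exact capacity for finitely many files.

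\end{document}
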